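# Computational Semi-Discrete Optimal Transport with Nonconvex Storage Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that approximates the global minimum in semi-discrete optimal transport with storage fees, when the fee splits over the warehouses but is not convex. The cost is quadratic, the source density is bounded above and below, and the dimension is fixed. For every fixed $\varepsilon$, the algorithm comes within a factor $1+\varepsilon$ of the optimum in time nearly linear in the number of warehouses. For nondecreasing fees, which include opening costs and hard capacities, no constraint is violated. For arbitrary lower semicontinuous fees we allow a small error in the total load, which is unavoidable. The main tool is a localization theorem: an optimal plan can be cut along a random dyadic tree so that each box communicates with its exterior through a bounded number of real parameters.

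## 1. Introduction

### 1.1. Semi-discrete optimal transport with storage fees

Let $\mu$ be a probability density on $X=[0,1]^n$, $n\ge2$, and let $y_1,\dots,y_N\in X$ be warehouses. Shipping a unit of mass from $x$ to $y$ costs $c(x,y)$. Storing a load $s$ at $y_i$ costs $f_i(s)$, where $f_i:[0,1]\to[0,\infty]$ is lower semicontinuous. Let $\Lambda\subset\mathbb R^N$ be the probability simplex, and let $\mathcal C(\lambda)$ be the optimal cost of transporting $\mu$ to $\sum_i\lambda^i\delta_{y_i}$. We study

$$
\mathrm{OPT}:=\min_{\lambda\in\Lambda}\ \mathcal C(\lambda)+F(\lambda),\qquad F(\lambda):=\sum_i f_i(\lambda^i).\tag{1.1}
$$

Our task is to choose $\lambda$. Once it is known, finding the transport map is a classical convex problem.

Crippa, Jimenez and Pratelli introduced (1.1) and proved that minimizers exist without any convexity [CJP09, Proposition 3.4]. Bansil [Ban20] gave a Newton method that applies, after regularization, when all the $f_i$ are convex. Convexity excludes many natural fees: a rent for opening a warehouse, a volume discount, or space leased in whole units. For such fees the dual problem of [Ban20] can have a gap.

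### 1.2. Informal Overview of Results

We show that convexity is not needed to approximate (1.1) efficiently. Our algorithm is a dynamic program over a random dyadic subdivision of $X$. There are three difficulties.

First, mass crosses the walls of the subdivision. It cannot make a detour to a designated crossing point, because the cost is quadratic. It cannot simply go to another warehouse, because that may change the fee drastically. We leave the loads alone and change the *source* near the walls. The change is small in $H^{-1}$, so it barely affects the transport cost.

Second, the flux through a wall must have a short description. Averaging it over pieces of relative size $\delta$ naively costs $\delta\,\mathrm{OPT}$ on each of about $\log N$ levels. This would force $\delta\lesssim1/\log N$ and lead to a quasi-polynomial algorithm. We remove the fine part of the flux with divergence-free fields that are almost orthogonal. The total cost over all levels is then $O(\delta\,\mathrm{OPT})$.

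Third, rounding errors in the loads add up over many boxes. A trimming routine retains both a lighter and a heavier representative of each partial solution, so that these errors can be made to cancel.

The bounds on the density matter. Without them no approximation scheme exists in dimension three unless $\mathrm P=\mathrm{NP}$. Our result concerns complexity, and its dependence on $\varepsilon$ is far from practical.

### 1.3. Literature Review

Duality for convex fees is developed in [BK19a]. Newton methods appear in [KMT19] for prescribed loads, in [BK19b] for capacity constraints, and in [Ban20] for convex splitting fees. See also [ARSY24] for prescribed loads and [CNOP26] for a continuation method based on regularization. Bourne and Roper [BR15] treat related nonconvex energies by a Lloyd-type iteration, which is a local method.

With finitely many clients and a metric cost, (1.1) with nondecreasing fees is *universal facility location*. Mahdian and Pál [MP03] gave a constant-factor approximation for it. Without capacities, nearly linear approximation schemes are known for facility location and $k$-means in doubling metrics [CFS21]. The closest work with capacities is by Cohen-Addad [Coh20], who considers $k$ centers with one common capacity. The running times stated there are polynomial for the distance cost in the plane, and quasi-polynomial for powers of a doubling metric. The earlier scheme of [ARR98] violates capacities, and the constant-factor approximation of [CMD26] opens additional centers. We know of no previous polynomial-time scheme for (1.1) with quadratic cost, even for the uniform measure on a square with an opening cost and a capacity at each warehouse.

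Several ingredients are borrowed. Dynamic programming over a random dissection with portals is due to Arora [Aro98]. Keeping both extremes of each class comes from the subset-sum algorithm of [KMPS03]. The comparison of $W_2$ with $H^{-1}$ is Peyre's [Pey18]. Lemma 4.2 is a local version of the $L^\infty$ estimate of [BJR07]. The corrections in Lemma 4.4 are lowest-order Raviart–Thomas fields, and combining random grids with almost orthogonality is familiar from harmonic analysis [NTV03].

## 2. Setup

### 2.1. Notations and Conventions

For points of $\mathbb R^n$, $|x|$ is the maximum norm and $|x|_2$ the Euclidean norm. We take $N\ge3$. We assume that, for some $\kappa\ge1$, the density $\rho$ of $\mu$ and the cost satisfy

$$
\kappa^{-1}\le\rho\le\kappa,\tag{Den}
$$

$$
\sqrt c\ \text{ is a metric on }X,\qquad \kappa^{-1}|x-y|\le\sqrt{c(x,y)}\le\kappa|x-y|.\tag{Quad}
$$

After a change of variables, this covers the cost $|x-y|_2^2$ on any bi-Lipschitz image of a cube, such as a convex body. Constants $C$, and those implicit in $\lesssim$, depend only on $n$ and $\kappa$. Constants $C_\varepsilon$ may also depend on $\varepsilon$.

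For measures of equal mass, $W$ denotes the square root of the optimal transport cost for $c$. It satisfies the triangle inequality. For a vector of loads $u$, put $\nu_u=\sum_iu^i\delta_{y_i}$ and $u(A)=\nu_u(A)$. We identify densities on a box, or on its boundary, with measures.

We count operations on real numbers. At unit cost we may draw a uniform random number, evaluate $c$ or $f_i$, find the $\mu$-measure of a rectangle, or find the least and greatest points of $\{s\in I:f_i(s)\le t\}$ for a closed interval $I$. We are given a number $H\ge2$ with $\mathrm{OPT}\le H$.

The tolerances are $0<\tau\le\varepsilon$, where $\varepsilon$ is a power of two that is sufficiently small in terms of $n$ and $\kappa$. Set

$$
\delta=2^{-m}=\varepsilon^2,\quad \eta=2^{-p}=\varepsilon^{n+3},\quad L=\Big\lceil\frac{\log_2N}{n}\Big\rceil,\quad h=2^{-L},\quad\theta=\frac{\tau\eta^{2n}}{L^2}.\tag{2.1}
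$$

Note that $\eta^2\delta^{-(n+2)}=\varepsilon^2$.

**Definition 2.1 (Grid).** Draw $a_1,\dots,a_n$ independently and uniformly from $[1/3,2/3]$. In coordinate $j$, generation $0$ consists of $[0,1]$. Generation $1$ is obtained by cutting at $a_j$, and later generations by bisection. Let $T_{j,k}$ be the set of endpoints in $(0,1)$ of the intervals of generation $k$. It is empty for $k\le0$.

A *box* $Q$ of generation $k$ is a product of intervals of generation $k$, and $\ell(Q):=2^{-k}$. Its sides have lengths between $\frac23\ell(Q)$ and $\frac43\ell(Q)$. Intervals are open on the right, except at $1$, so each generation partitions $X$.

A *face* of generation $k$ is an $(n-1)$-dimensional face of such a box. The *walls* of $Q$ are the faces of generation $k+1$ shared by two of its children. The *cells* of $Q$ are its subboxes of generation $k+p$.

**Definition 2.2 (Trees and labels).** A *tree* $\mathcal T$ rooted at $Q$ is a family of boxes of generation at most $L$, obtained from $Q$ by repeatedly splitting a leaf into its $2^n$ children. Its leaves are called *blocks* and are denoted by $B$.

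A *real label* of a box $Q$ of generation $k$ is a function on $\partial Q$ that is constant on each face of generation $k+m$. It represents inflow. A *label* is a real label with values in

$$
\mathcal N=\big(\{0\}\cup\{\pm\theta h(1+\theta)^i:i\ge0\}\big)\cap[-\theta^{-1},\theta^{-1}].
$$

Real labels of $Q$ and of its children are *compatible* if they agree on $\partial Q$ and the two values on each wall of $Q$ are opposite.

For a signed measure $\zeta$ on $\overline Q$, define

$$
\|\zeta\|_Q=\sup\Big\{\int\varphi\,d\zeta:\ \varphi\text{ Lipschitz},\ \int_Q|\nabla\varphi|_2^2+\ell(Q)^{-2}\varphi^2\le1\Big\}.
$$

Let $\bar a$ denote the cellwise average of a density $a$ on $Q$, and let $g$ be a density on $\partial Q$. The Cauchy–Schwarz, Poincaré and trace inequalities give

$$
\|a\|_Q\le\ell(Q)\|a\|_{L^2},\qquad \|a-\bar a\|_Q\lesssim\eta\ell(Q)\|a\|_{L^2},\qquad \|g\|_Q^2\lesssim\ell(Q)\int_{\partial Q}g^2.\tag{2.2}
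$$

On sums of a cellwise constant density and a real label, Lemma A.2 provides a computable quadratic form $q_Q$ with $q_Q\lesssim\|\cdot\|_Q^2\lesssim q_Q$.

**Definition 2.3 (Block energy).** For a measure $\xi$ on a box $B$, let $\xi^\bullet$ be obtained by moving the mass of each cell to its center. Given loads $u$ for the warehouses in $B$ and a label $g$, set

$$
e_B(u,g)=\min_\xi\Big\{W(\xi^\bullet,\nu_u^\bullet)^2+\frac{q_B(\xi-\bar\mu-g)}{\varepsilon}\Big\}+\frac{\eta^2\ell(B)^2}{\varepsilon}\big(u(B)+\ell(B)^n\big).
$$

The minimum is over cellwise constant $\xi\ge0$ of mass $u(B)$. It is a convex quadratic program in $\eta^{-2n}$ variables, so it can be computed in time $C_\varepsilon$.

**Definition 2.4 (Configurations).** A *configuration* on a box consists of a tree $\mathcal T$ rooted there, compatible labels $(g_Q)_{Q\in\mathcal T}$, and loads $u$ for the warehouses in the box. Its *defects* and its *value* are

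$$
\beta_Q=u(Q)-\mu(Q)-\int_{\partial Q}g_Q,\qquad
V=F(u)+\sum_Be_B(u,g_B)+\frac L\varepsilon\sum_{Q\in\mathcal T}\ell(Q)^{2-n}\beta_Q^2.
$$

Here $F(u)$ sums over the warehouses in the box. By compatibility, the defect of a split box is the sum of the defects of its children.

### 2.2. Statement of Main Results

The algorithm works with lists of items, each having a value $V\ge0$ and a real number $\beta$. For a configuration, $\beta$ is the defect of its root. For a bare vector of loads, $V$ is its fee and $\beta$ is its total load.

The *class* of a number $s$ with *floor* $s_0>0$ consists of the sign of $s$ and the integer $\lfloor\log_{1+\theta}(1+|s|/s_0)\rfloor$. Numbers in the same class satisfy

$$
|s-s'|\le\theta(|s|+s_0).\tag{2.3}
$$

For $\beta$ we use the floor $h^n$. For $V$ we use the floor $\Phi/N$, where $\Phi$ is a guess for $\mathrm{OPT}$.

> **Algorithm 1: Trimming Routine**
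>
> Delete all items with $V>2\Phi$ or $|\beta|>2$. Group the rest by the classes of $V$ and $\beta$. From each group keep one item with least $\beta$ and one with greatest $\beta$.

> **Algorithm 2: Dynamic Program**
>
> Draw the grid. For each power of two $\Phi\in[\varepsilon h^2,2H]$, perform Steps 1–3.
>
> **Step 1.** For each warehouse $i$, list the least and greatest points of every nonempty set $\{s\in I\cap[0,1]:f_i(s)\le t\}$. Here $I$ is the closure of a class of $\beta$, and $t$ is the right endpoint of a class of $V$ meeting $[0,\Phi]$.
>
> **Step 2.** For each box $R$ of generation at most $L+p$, arrange its warehouses in a balanced binary tree. At each inner node, form all concatenations from the two lists below it and trim. Call the final list $\mathcal L(R)$. If $R$ has no warehouse, it contains only the empty vector.
>
> **Step 3.** For each box $Q$, from generation $L$ to generation $0$, and each label $g$ of $Q$, form the following configurations.
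>
> - $Q$ is a single block with label $g$, and the loads in each cell $R$ are taken from $\mathcal L(R)$.
> - $Q$ has generation less than $L$ and is split. Its children $Q_a$ carry configurations from lists $\mathcal L(Q_a,g_a)$, with the $g_a$ compatible with $g$.
>
> Trim them to obtain $\mathcal L(Q,g)$.
>
> **Output.** Among all entries of the lists $\mathcal L(X,0)$, choose one of least value with $\beta\in[0,\tau]$ and one of least value with $\beta\in[-\tau,0]$. Return their loads $u_+$ and $u_-$.

**Theorem 2.5.** *Assume (Den) and (Quad), and let $f_i:[0,1]\to[0,\infty]$ be arbitrary lower semicontinuous functions. Algorithm 2 runs in time*

$$
C_\varepsilon\,N\,(\tau^{-1}\log N)^{C\varepsilon^{-n(n+3)}}\log H.
$$

*With probability at least $1/2$, it returns $u_\pm\in[0,1]^N$ such that $1-\tau\le u_-(X)\le1\le u_+(X)\le1+\tau$ and*

$$
\mathcal C\big(u_\pm/u_\pm(X)\big)+F(u_\pm)\le(1+C\varepsilon)\,\mathrm{OPT}.
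$$

Repeating the algorithm $k$ times and keeping the least values reduces the failure probability to $2^{-k}$.

One cannot ask for $\tau=0$ in this generality. If each $f_i$ is finite only at $0$ and at one other point, finding loads of total exactly $1$ is the subset-sum problem. For the following classes of fees, the error can be removed.

**Corollary 2.6.** *Fix $\varepsilon>0$. With probability at least $1/2$, one can find $\lambda\in\Lambda$ with $\mathcal C(\lambda)+F(\lambda)\le(1+\varepsilon)\mathrm{OPT}$:*

1. *in time $N(\log N)^{O(1)}\log H$, if the $f_i$ are nondecreasing;*
2. *in time $N^{O(1)}\log H$, if the $f_i$ are quasiconvex and a minimizer of each is given;*
3. *in time $(NM)^{O(1)}\log H$, for an integer $M\ge1$, if all the $f_i$ are $M$-Lipschitz, or all are infinite outside $M^{-1}\mathbb Z$.*

Two short reductions show what cannot be expected. The running time cannot be polynomial in $1/\varepsilon$, and (Den) cannot be dropped.

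**Proposition 2.7.** *Let $c(x,y)=|x-y|_2^2$ and let the fees be nondecreasing. The following tasks are NP-hard.*

1. *Finding $\lambda$ within a factor $1+1/N$ of the optimum, when $\mu$ is uniform on $[0,1]^2$.*
2. *Finding $\lambda$ within some absolute constant factor greater than $1$, when $n=3$ and $\rho$ is piecewise constant with $N^{-O(1)}\le\rho\le N^{O(1)}$.*

### 2.3. Outline of Paper

Section 3 analyzes trimming. Section 4 proves the localization theorem. Section 5 compares the value of a configuration with the true objective. Section 6 combines these results to prove Theorem 2.5 and Corollary 2.6, and Section 7 proves Proposition 2.7. The appendix contains two elementary lemmas.

## 3. Trimming Analysis

We say that a list *brackets* $b$ *with gap* $\Delta$ *and value* $V$ if it contains two items, possibly equal, of value at most $V$ such that

$$
\beta_-\le b\le\beta_+\le\beta_-+\Delta.
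$$

**Lemma 3.1.**

(a) *Suppose a list brackets $b$ with gap $\Delta$ and value $V$, where $V\le2\Phi$ and $|b|+\Delta\le2$. After trimming, it brackets $b$ with gap $\Delta+2\theta(|b|+\Delta+h^n)$ and value $(1+\theta)V+\theta\Phi/N$.*

(b) *Suppose finitely many lists bracket numbers $b_a$ with gaps $\Delta_a$. There are two ways of selecting one item from each bracketing pair whose sums of $\beta$ enclose $\sum_ab_a$ and differ by at most $\max_a\Delta_a$.*

*Proof.* For (a), neither item is deleted before the grouping. Replace the upper one by the greatest of its group and the lower one by the least of its group, and use (2.3). For (b), start with all the lower items and switch them to the upper items one at a time. Take two consecutive selections that enclose $\sum_a b_a$. ∎

**Lemma 3.2.** *Let $\lambda\in\Lambda$ with $F(\lambda)\le\Phi$, and let $R$ contain $N_R$ warehouses. Then $\mathcal L(R)$ brackets $\lambda(R)$ with gap $C\theta L(\lambda(R)+h^n)$ and value*

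$$
(1+\varepsilon)\Big(\sum_{y_i\in R}f_i(\lambda^i)+2\theta\Phi N_R/N\Big).
$$

*Proof.* Consider a node of height $d$ in the binary tree. Let $I$ be its set of warehouses, and put $b=\sum_{i\in I}\lambda^i$. We claim that its list brackets $b$ with gap and value

$$
\big((1+2\theta)^{d+1}-1\big)(b+h^n),\qquad (1+\theta)^{d+1}\Big(\sum_{i\in I}f_i(\lambda^i)+(2|I|-1)\theta\Phi/N\Big).
$$

At a leaf, use the classes of $\lambda^i$ and $f_i(\lambda^i)$ in Step 1. At an inner node, apply Lemma 3.1(b) and then (a). Since $d\lesssim L$ and $\theta L\le\varepsilon^2$, the hypotheses of (a) hold throughout. The claim at the root gives the lemma. ∎

## 4. Localization of Optimal Plans

The fees play no role in this section. Fix $\lambda\in\Lambda$ and an optimal plan $\pi$ from $\mu$ to $\nu_\lambda$, both independent of the grid. Put $w=\mathcal C(\lambda)$.

Since $Nh^n\le1$, at least half of $\mu$ lies at distance $\gtrsim h$ from every warehouse. Therefore

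$$
h^2\lesssim w.\tag{4.1}
$$

**Theorem 4.1.** *With probability at least $1/2$, there are a tree $\mathcal T$ rooted at $X$, compatible real labels $\gamma_Q$ with $\gamma_X=0$ and $|\gamma_Q|\lesssim L$, and a density $0\le\xi\lesssim1$ such that*

$$
\xi(Q)=\lambda(Q)=\mu(Q)+\int_{\partial Q}\gamma_Q\qquad(Q\in\mathcal T)\tag{4.2}
$$

*and*

$$
\sum_B\ell(B)^{n+2}\lesssim\delta^{-(n+2)}w,\tag{4.3}
$$

$$
\sum_BW(\xi|_B,\nu_\lambda|_B)^2\le(1+C\delta)w,\tag{4.4}
$$

$$
\sum_B\|(\xi-\mu)|_B-\gamma_B\|_B^2\lesssim\delta w,\tag{4.5}
$$

$$
\sum_{Q\in\mathcal T}\ell(Q)\int_{\partial Q}\gamma_Q^2\lesssim L^2w.\tag{4.6}
$$

A real label consists of only $2n\delta^{1-n}$ numbers. The point of the theorem is that, nevertheless, (4.4) and (4.5) lose no factor of $L$.

We begin by attaching a local length scale to $\pi$.

**Lemma 4.2.** *There is a $\frac18$-Lipschitz function $r:X\to[h,1]$, depending only on $\pi$ and $h$, such that $|x-y|\le r(x)$ on $\operatorname{spt}\pi$ and $\int_Xr^2\lesssim w$.*

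*Proof.* Set

$$
r(z)=\max\Big\{h,\ \max_{(x,y)\in\operatorname{spt}\pi}\big(|x-y|-\tfrac18|z-x|\big)\Big\}.
$$

Only the integral bound needs proof. Let $(x,y)\in\operatorname{spt}\pi$ and $d=|x-y|>0$. We first show that

$$
\int_{\{|x'-x|\le2d\}}c(x',y')\,d\pi(x',y')\gtrsim d^{n+2}.\tag{4.7}
$$

Choose an integer $M=M(\kappa)$ with $16\kappa^4(M+2)<M^2$. For $0\le i\le M$, let $O_i$ be the set of points of $X$ within $d/M$ of $y+\frac iM(x-y)$.

Suppose that for every $i$ there is $(x_i,y_i')\in\operatorname{spt}\pi$ with $x_i\in O_i$ and $|x_i-y_i'|\le d/M$. These pairs and $(x,y)$ can be rematched as

$$
(x_0,y),\ (x_1,y_0'),\ \dots,\ (x_M,y_{M-1}'),\ (x,y_M').
$$

Each new pair has length at most $4d/M$. Their total cost is therefore less than $\kappa^{-2}d^2\le c(x,y)$. This contradicts the $c$-cyclical monotonicity of the support of an optimal plan [San15, Theorem 1.38]. So all the mass in some $O_i$ travels farther than $d/M$. Since $\mu(O_i)\gtrsim d^n$, this proves (4.7).

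Apply the Vitali covering lemma to the cubes in (4.7). We obtain disjoint cubes, with parameters $(x_a,d_a)$, such that each cube with parameters $(x,d)$ meets one with $d_a\ge d/2$.

If $r(z)>h$, some pair has $d\ge r(z)$ and $|z-x|\le8d$. Hence $r(z)\le2d_a$ and $|z-x_a|\le22d_a$ for some $a$. By (4.1) and (4.7),

$$
\int_Xr^2\lesssim h^2+\sum_ad_a^{n+2}\lesssim w.\qquad∎
$$

We will repeatedly use the following consequence of the Lipschitz bound:

$$
|z-x|\le3r(x)\quad\Longrightarrow\quad\tfrac58r(x)\le r(z)\le\tfrac{11}8r(x).\tag{4.8}
$$

Define $\mathcal T$ by starting at $X$ and splitting a box $Q$ whenever $\sup_Qr\le\delta\ell(Q)$. In the rest of this section, a wall means a wall of a split box. Distinct walls overlap only in null sets.

Every block $B\ne X$ satisfies $h\le\sup_Br\le2\delta\ell(B)$, so its generation is at most $L$. Every block contains a point where $r>\delta\ell(B)$, so $\int_Br^2\gtrsim(\delta\ell(B))^{n+2}$. This proves (4.3).

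Call a pair $(x,y)\in\operatorname{spt}\pi$ *cut* if $x$ and $y$ lie in different blocks. The next lemma replaces the cut pairs by a flux. All our vector fields have their $j$th component Lipschitz in the $j$th variable. Thus normal components on faces are well defined, and we may integrate by parts on boxes.

**Lemma 4.3.** *There are a set $Z\subset X$, a density $0\le\xi\lesssim1$, a vector field $K^0$, and functions $\sigma_1,\dots,\sigma_n$ on $X$ with the following properties.*

(a) $\mathbb E\int_Zr^2\lesssim\delta w$.

(b) *We have $\xi(B)=\lambda(B)$ for every block, and $\sum_BW(\xi|_B,\nu_\lambda|_B)^2\le w+C\int_Zr^2$.*

(c) *We have $|K^0|\lesssim r\mathbf 1_Z$, and $K^0$ has zero normal component on $\partial X$. For every block and every Lipschitz $\varphi$,*

$$
\Big|\int_B\varphi\,(\xi-\rho+\operatorname{div}K^0)\Big|\lesssim\|r\|_{L^2(Z\cap B)}\|\nabla\varphi\|_{L^2(B)}.
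$$

(d) *The function $\sigma_j$ does not depend on $a_j$, and $|\sigma_j|\lesssim r$. Moreover, $K^0_j=\sigma_j$ almost everywhere on each wall with normal $e_j$.*

*Proof.* Fix $(x,y)\in\operatorname{spt}\pi$. Let $k(x)\in\{0,\dots,L\}$ satisfy $r(x)/2<2^{-k(x)}\le r(x)$. Let $\alpha_j$ and $\alpha_j'$ be the uniform probability densities on the intervals of generation $k(x)$ containing the $j$th coordinates $x_j$ and $y_j$. Define

$$
U=\prod_j\alpha_j(z_j),\qquad U'=\prod_j\alpha_j'(z_j),\qquad\omega_j=\prod_{i<j}\alpha_i'(z_i)\prod_{i>j}\alpha_i(z_i),
$$

$$
J_j(z)=\omega_j\int_0^{z_j}(\alpha_j-\alpha_j'),\qquad s_j(z)=\omega_j\big(\mathbf 1_{x_j<z_j}-\mathbf 1_{y_j<z_j}\big).
$$

A telescoping sum gives $\operatorname{div}J=U-U'$. Also, $J_j(z)=s_j(z)$ whenever $z_j\in T_{j,k(x)}$.

All these functions are supported in the smallest rectangle containing the supports of $U$ and $U'$. This rectangle lies within $3r(x)$ of $x$, and $J$ has zero normal component on its boundary. By (4.8) and the splitting rule, the blocks containing $x$ and $y$ have generation at most $k(x)$. So $U$ is supported in the block of $x$, and $U'$ in the block of $y$.

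Set

$$
\xi=\mu+\int_{\rm cut}(U'-\delta_x)\,d\pi,\qquad K^0=\int_{\rm cut}J\,d\pi,\qquad\sigma_j=\int s_j\,d\pi.
$$

The last integral is over *all* pairs, so $\sigma_j$ does not depend on $a_j$.

By (4.8), the pairs contributing at a point $z$ have $|x-z|\le5r(z)$. Their total mass is therefore $\lesssim r(z)^n$. For these pairs, $U'\lesssim r(z)^{-n}$ and $|J|,|s_j|\lesssim r(z)^{1-n}$. Hence $0\le\xi\lesssim1$ and $|K^0|,|\sigma_j|\lesssim r$.

*Proof of (a).* Let $Z$ consist of the points $z$ such that $\operatorname{dist}(z_j,T_{j,k})\le7r(z)$ for some $j$ and some $k$ with $2^k\le4\delta/r(z)$. Lemma A.1, applied to the largest such $k$, gives $\mathbb P(z\in Z)\lesssim\delta$. Now use Lemma 4.2.

We also note that if $(x,y)$ is cut and $|z-x|\le3r(x)$, then $z\in Z$. Indeed, the segment from $x$ to $y$ meets a wall, of generation $k$ say, at a point $z'$. Then $|z-z'|\le4r(x)\le7r(z)$ and $r(z)/2\le r(z')\le2\delta2^{-k}$. In particular, $K^0$ vanishes outside $Z$.

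*Proof of (b).* Keep the uncut part of $\pi$, and for each cut pair send $U'$ to $y$. This couples $\xi$ with $\nu_\lambda$ and moves no mass between blocks. Its cost is at most $w+C\int_{\rm cut}r(x)^2d\pi\le w+C\int_Zr^2$.

*Proof of (c).* We have $\xi-\mu+\operatorname{div}K^0=\int_{\rm cut}(U-\delta_x)\,d\pi$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For almost every $x\in B$, the potential estimate on convex sets [GT01, Lemma 7.16] gives

$$
\Big|\int\varphi U-\varphi(x)\Big|\lesssim\int_{\operatorname{spt}U}\frac{|\nabla\varphi(z)|}{|z-x|^{n-1}}\,dz\lesssim r(x)\,\mathcal M(\mathbf 1_B|\nabla\varphi|)(x).
$$

The first marginal of the cut part of $\pi$ has density at most $\kappa\mathbf 1_Z$. The claim follows from Cauchy–Schwarz and the boundedness of $\mathcal M$ on $L^2$.

*Proof of (d).* Let $z$ lie on a wall of generation $k$ with normal $e_j$. A pair contributing at $z$ satisfies

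$$
2^{-k(x)}\le\tfrac85r(z)\le\tfrac{16}5\delta2^{-k}\le2^{-k}.
$$

Thus $z_j\in T_{j,k(x)}$ and $J_j(z)=s_j(z)$. For an uncut pair, $J$ is supported in one block and has zero normal component on its boundary. Such pairs contribute nothing on the wall, so $K_j^0=\sigma_j$ there. ∎

The flux $K^0$ is small, but its values on a wall may be complicated. We now simplify them without changing the divergence.

**Lemma 4.4.** *There is a divergence-free field $\Psi$, with zero normal component on $\partial X$, such that $\mathbb E\|\Psi\|_{L^2}^2\lesssim\delta w$ and $K=K^0-\Psi$ has the following properties. On a wall $\Gamma$ of generation $k$, the normal component $K_\Gamma$ is constant on each face of generation $k+m$, and $|K_\Gamma|\lesssim L$. Moreover,*

$$
\mathbb E\sum_k2^{-k}\sum_{\Gamma\text{ of generation }k}\int_\Gamma K_\Gamma^2\lesssim L^2w.\tag{4.9}
$$

*Proof.* **Construction.** Write $\sigma_j(t,\cdot)$ for the restriction of $\sigma_j$ to $\{z_j=t\}$. Let $\Pi_k$ average over the intervals of generation $k$ in the remaining $n-1$ variables. Then $\Pi_L\sigma_j=\sigma_j$.

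Let $\mathcal S$ be the family of faces $S$ that lie in a wall of some generation $k'$ and have generation $k$ with $k'+m\le k<L$. For such a face, with normal $e_j$, put

$$
v_S=\mathbf 1_S(\Pi_{k+1}-\Pi_k)\sigma_j,\qquad A_S=\|v_S\|_\infty\lesssim1.
$$

The function $v_S$ has mean zero and is constant on each of the $2^{n-1}$ subfaces of $S$.

Let $v^{(i)}$ be the average of $v_S$ over the first $i$ tangential variables of $S$, so that $v^{(0)}=v_S$ and $v^{(n-1)}=0$. Let $P_i$ be the primitive of $v^{(i-1)}-v^{(i)}$ in the $i$th tangential variable that vanishes at both ends. The tangential field $P$ has divergence $v_S$, and $|P|\lesssim2^{-k}A_S$.

On the two boxes of generation $k$ adjacent to $S$, let $\chi(z_j)$ be the tent function equal to $1$ on $S$ and $0$ on the two opposite faces. Set

$$
\Psi_S=\chi(z_j)\,v_S\,e_j-\chi'(z_j)\,P
$$

on these boxes, and $\Psi_S=0$ elsewhere. This field has three properties.

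1. It is divergence-free in $\mathbb R^n$ and compactly supported. Consequently $\int\Psi_S=0$.
2. Its normal component is $v_S$ on $S$ and zero on every other face of generation $k$.
3. On each box of generation $k+1$, its $i$th component is an affine function of $z_i$ alone. There $|\Psi_S|\lesssim A_S$ and $|\nabla\Psi_S|\lesssim2^kA_S$.

Let $\Psi^k$ be the sum of the $\Psi_S$ of generation $k$, and let $\Psi=\sum_k\Psi^k$. Within each generation the supports have bounded overlap.

On a wall $\Gamma$ of generation $k$ with normal $e_j$, property 2 and Lemma 4.3(d) give

$$
K_\Gamma=\Pi_{k+m}\sigma_j-\sum_{k'<k}\Psi^{k'}_j.\tag{4.10}
$$

By property 3, the last sum is constant on $\Gamma$. This proves the claimed constancy and the bound $|K_\Gamma|\lesssim L$.

**Size of the coefficients.** Let $E_k=2^{-kn}\sum A_S^2$, summed over $S\in\mathcal S$ of generation $k$. These faces lie in walls of generation at most $k-m$. Hence

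$$
E_k\lesssim\sum_j2^{-k}\sum_{t\in T_{j,k-m}}\|(\Pi_{k+1}-\Pi_k)\sigma_j(t,\cdot)\|_{L^2}^2.
$$

In the $j$th term, neither $\sigma_j$ nor the averaging operators depend on $a_j$. We may therefore condition on the other $a_i$ and apply Lemma A.1. The martingale differences are orthogonal, so

$$
\mathbb E\sum_kE_k\lesssim\delta\sum_j\mathbb E\int_0^1\sum_k\|(\Pi_{k+1}-\Pi_k)\sigma_j(t,\cdot)\|_{L^2}^2\,dt\le\delta\sum_j\mathbb E\|\sigma_j\|_{L^2(X)}^2\lesssim\delta w.\tag{4.11}
$$

**Almost orthogonality.** Fix $S$ of generation $k$ and an integer $d\ge0$. Write $S'\sim S$ if $S'\in\mathcal S$ has generation $k+d$ and the supports of $\Psi_S$ and $\Psi_{S'}$ overlap. There are $\lesssim2^{dn}$ such faces, and each satisfies

$$
|\langle\Psi_S,\Psi_{S'}\rangle|\lesssim A_SA_{S'}2^{-(k+d)n}.
$$

For all but $\lesssim2^{d(n-1)}$ of them, the support of $\Psi_{S'}$ lies in a single closed box of generation $k+1$. In that case, properties 1 and 3 improve the bound by a factor $2^{-d}$. Cauchy–Schwarz now gives

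$$
|\langle\Psi_S,\Psi^{k+d}\rangle|\lesssim2^{-d/2}A_S2^{-kn/2}\Big(\sum_{S'\sim S}A_{S'}^22^{-(k+d)n}\Big)^{1/2}.
$$

Each $S'$ is related to boundedly many $S$ of generation $k$. It follows that

$$
|\langle\Psi^k,\Psi^{k+d}\rangle|\lesssim2^{-d/2}(E_kE_{k+d})^{1/2}.
$$

Summing over $k$ and $d$ yields $\|\Psi\|_{L^2}^2\lesssim\sum_kE_k$. By (4.11), $\mathbb E\|\Psi\|_{L^2}^2\lesssim\delta w$.

**Proof of (4.9).** If $S$ has generation $k'<k$, the walls of generation $k$ meet the support of $\Psi_S$ in total area $\lesssim2^k2^{-k'n}$. Thus (4.10) implies

$$
2^{-k}\sum_{\Gamma\text{ of generation }k}\int_\Gamma K_\Gamma^2\lesssim\sum_j2^{-k}\sum_{t\in T_{j,k}}\|\sigma_j(t,\cdot)\|_{L^2}^2+L\sum_{k'}E_{k'}.
$$

By Lemma A.1 and (4.11), the expectation of the right side is $\lesssim Lw$. Sum over $k\le L$. ∎

*Proof of Theorem 4.1.* By Markov's inequality, with probability at least $1/2$ we have $\int_Zr^2+\|\Psi\|_{L^2}^2\lesssim\delta w$, and the sum in (4.9) is $\lesssim L^2w$. Fix such a grid. Then (4.4) follows from Lemma 4.3(b), and $\|K\|_{L^2}^2\lesssim\delta w$.

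Let $\gamma_Q$ be the inward normal component of $K$ on $\partial Q$. If $Q\in\mathcal T$ has generation $k$, each of its faces lies in $\partial X$ or in a wall of generation at most $k$. So the $\gamma_Q$ are compatible real labels, with $\gamma_X=0$ and $|\gamma_Q|\lesssim L$.

Almost every point of a wall of generation $k$ lies on the boundary of at most two boxes in each generation $k'\ge k$, and of none in earlier generations. Summing a geometric series gives (4.6).

Finally, since $\operatorname{div}K=\operatorname{div}K^0$, integration by parts gives

$$
\int_B\varphi(\xi-\rho)-\int_{\partial B}\varphi\gamma_B=\int_BK\cdot\nabla\varphi+\int_B\varphi\,(\xi-\rho+\operatorname{div}K^0).
$$

Together with Lemma 4.3(c), this proves (4.5). Taking $\varphi=1$ and summing over the blocks in $Q$ proves (4.2). ∎

## 5. Relationship between $V$ and $\mathcal C+F$

We first show that a configuration of small value gives a good solution, whatever the grid. We use [Pey18, Theorem 1], which states that for probability measures on $\mathbb R^n$ the Euclidean Wasserstein distance satisfies

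$$
W_2(\mu,\mu')\le2\sup\Big\{\int\varphi\,d(\mu'-\mu):\ \varphi\in C^1,\ \int|\nabla\varphi|_2^2\,d\mu\le1\Big\}.\tag{5.1}
$$

**Proposition 5.1.** *Consider a configuration on $X$ with $g_X=0$, loads $u$ and value $V$. If $t=u(X)$ satisfies $|t-1|\le\varepsilon$, then*

$$
\mathcal C(u/t)+F(u)\le(1+C\varepsilon)V.
$$

*Proof.* Let $\xi_B$ attain the minimum in $e_B(u,g_B)$, and put $\xi=\sum_B\xi_B$. Write $V=F(u)+V_1+V_2$, where $V_1=\sum_BW(\xi_B^\bullet,(\nu_u|_B)^\bullet)^2$ and $V_2$ collects all the terms carrying a factor $1/\varepsilon$.

The cells of $B$ have diameter $\lesssim\eta\ell(B)$. The triangle inequality therefore gives

$$
W(\xi,\nu_u)\le\sqrt{V_1}+C\sqrt{\varepsilon V_2}.\tag{5.2}
$$

Set $\zeta_B=\xi_B-\mu|_B-g_B$. This measure has total mass $\beta_B$, and (2.2) gives $\sum_B\|\zeta_B\|_B^2\lesssim\varepsilon V_2$. The labels cancel in the sum over blocks, and $t=1+\beta_X$. Hence

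$$
\xi-t\mu=\sum_B\zeta_B-\beta_X\mu.
$$

Let $\varphi\in C^1$ satisfy $\|\nabla\varphi\|_{L^2(X)}\le1$. Write $\varphi_Q$ for its mean on $Q$, and $\hat Q$ for the parent of $Q$. Since $\xi-t\mu$ has total mass zero, we may assume $\varphi_X=0$. The additivity of defects gives

$$
\int\varphi\,d(\xi-t\mu)=\sum_B\int(\varphi-\varphi_B)\,d\zeta_B+\sum_{Q\in\mathcal T\setminus\{X\}}\beta_Q(\varphi_Q-\varphi_{\hat Q})-\beta_X\int\varphi\,d\mu.
$$

By the Poincaré inequality, the first sum is $\lesssim(\sum_B\|\zeta_B\|_B^2)^{1/2}$ and the last term is $\lesssim|\beta_X|$. Also,

$$
|\varphi_Q-\varphi_{\hat Q}|\lesssim\ell(Q)^{1-n/2}\|\nabla\varphi\|_{L^2(\hat Q)},\qquad\sum_Q\|\nabla\varphi\|_{L^2(\hat Q)}^2\lesssim L.
$$

So the middle sum is $\lesssim(L\sum_Q\ell(Q)^{2-n}\beta_Q^2)^{1/2}$.

All three terms are thus $\lesssim\sqrt{\varepsilon V_2}$. By (5.1), (Den) and (Quad), we get $W(\mu,\xi/t)\lesssim\sqrt{\varepsilon V_2}$. Combining this with (5.2),

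$$
\mathcal C(u/t)\le t^{-1}\big(\sqrt{V_1}+C\sqrt{\varepsilon V_2}\big)^2\le(1+C\varepsilon)(V_1+V_2).\qquad∎
$$

In the other direction, the block energy is controlled by the quantities in Theorem 4.1, even after small changes to the loads and the label.

**Lemma 5.2.** *Let $B$ be a box and $\ell=\ell(B)$. Let $0\le\xi\lesssim1$ be a density on $B$ of mass $\lambda(B)$, let $\gamma$ be a real label, and let $g$ be a label. If $|u(R)-\lambda(R)|\lesssim\theta L\ell^n$ for every cell $R$ of $B$, then*

$$
e_B(u,g)\le(1+\varepsilon)W(\xi,\nu_\lambda|_B)^2+\frac C\varepsilon\Big(\|\xi-\mu|_B-\gamma\|_B^2+\ell\int_{\partial B}(g-\gamma)^2+\eta^2\ell^{n+2}\Big).
$$

*Proof.* Take an optimal coupling of $\xi^\bullet$ and $(\nu_\lambda|_B)^\bullet$. The square root of its cost is at most $W(\xi,\nu_\lambda|_B)+C\eta\ell^{1+n/2}$.

If $u(R)<\lambda(R)$, multiply the mass arriving in $R$ by $u(R)/\lambda(R)$. If $u(R)>\lambda(R)$, add the difference as mass that stays at the center of $R$. The cost does not increase.

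The new coupling has marginals $\xi_1^\bullet$ and $\nu_u^\bullet$ for a cellwise constant $\xi_1\ge0$ with $\|\xi_1-\bar\xi\|_{L^1}\lesssim\eta^{-n}\theta L\ell^n$. Since $\theta L\le\eta^{2n}$, (2.2) gives

$$
\|\xi_1-\bar\xi\|_B\lesssim\ell(\eta\ell)^{-n/2}\eta^{-n}\theta L\ell^n\le\eta\ell^{1+n/2}.
$$

By (2.2), the norms $\|\xi-\bar\xi\|_B$ and $\|\mu|_B-\bar\mu\|_B$ are also $\lesssim\eta\ell^{1+n/2}$, and $\|g-\gamma\|_B^2\lesssim\ell\int(g-\gamma)^2$. Finally, $u(B)\lesssim\ell^n$. Using $\xi_1$ in the definition of $e_B$ proves the lemma. ∎

## 6. Analysis of the Dynamic Program

*Proof of Theorem 2.5.* **Running time.** Each list from Step 1, and each trimmed list, has $\lesssim(L/\theta)^2$ entries. We store an entry through its two numbers and pointers to the entries that formed it. A box has $|\mathcal N|^{2n\delta^{1-n}}$ labels, and $|\mathcal N|\lesssim\theta^{-2}$. So Step 3 takes time $C_\varepsilon\theta^{-C\eta^{-n}}$ for each of $O(N)$ boxes.

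In Step 2 there are at most $C_\varepsilon N$ boxes, and each warehouse lies in $L+p+1$ of them. There are at most $C_\varepsilon L\log H$ guesses $\Phi$. The stated running time follows from (2.1).

For the approximation guarantee, let $\lambda$ minimize (1.1). Fix a grid for which Theorem 4.1 holds, and let $\mathcal T,\gamma_Q,\xi$ be as given there. By (4.1), one of the guesses satisfies $\mathrm{OPT}\le\Phi\le2\,\mathrm{OPT}$. We follow the algorithm for this guess.

**Rounding the labels.** Round each $\gamma_Q$ toward zero to obtain a label $g_Q$. Rounding is an odd map, so compatibility is preserved. Also $|g_Q-\gamma_Q|\le\theta(|\gamma_Q|+h)$. By (4.2), the defects of $\lambda$ with these labels are $b_Q=\int_{\partial Q}(\gamma_Q-g_Q)$. Hence $|b_Q|\lesssim\theta L$, and (4.6) and (4.1) give

$$
\sum_{Q\in\mathcal T}\ell(Q)^{2-n}b_Q^2\lesssim\sum_{Q\in\mathcal T}\ell(Q)\int_{\partial Q}(g_Q-\gamma_Q)^2\lesssim\theta^2L^2w.\tag{6.1}
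$$

Let $e_B^*$ be the upper bound in Lemma 5.2 for $\xi|_B$, $\gamma_B$ and $g_B$. By (4.3)–(4.5), (6.1) and (2.1),

$$
\sum_Be_B^*\le(1+C\varepsilon)w.\tag{6.2}
$$

**Allowed defects.** Put $b_Q'=|b_Q|$ if $Q$ is split, and $b_B'=|b_B|+\theta L\ell(B)^n$ for a block. Let

$$
M_Q=\max\{b_{Q'}':Q'\in\mathcal T,\ Q'\subset Q\}.
$$

Then $\theta Lh^n\le M_Q\lesssim\theta L$. Since $n\ge2$, we have $\ell(Q)^{2-n}\le\ell(Q')^{2-n}$ whenever $Q'\subset Q$. Each $Q'$ lies in at most $L+1$ boxes of $\mathcal T$. Using (6.1) and (4.3), we obtain

$$
\frac L\varepsilon\sum_Q\ell(Q)^{2-n}M_Q^2\lesssim\frac{L^2}\varepsilon\sum_Q\ell(Q)^{2-n}(b_Q')^2\lesssim\frac{\theta^2L^4}{\varepsilon}\,\delta^{-(n+2)}w\le\varepsilon w.\tag{6.3}
$$

**Induction on the tree.** We show that $\mathcal L(Q,g_Q)$ brackets $b_Q$ with gap $\Delta_Q\lesssim M_Q$, and we track the values along the way.

For a block $B$, take the pair given by Lemma 3.2 in each cell. Since $\lambda(B)\lesssim\ell(B)^n$ and $h\le\ell(B)$, these pairs have gaps $\lesssim\theta L\ell(B)^n$. Lemma 3.1(b) gives two candidates that bracket $b_B$ with gap $\Delta_B'\lesssim M_B$. By Lemma 5.2, both have block energy at most $e_B^*$.

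For a split box $Q$, apply Lemma 3.1(b) to the lists of its children. This gives two candidates that bracket $b_Q$ with gap $\Delta_Q'=\max_a\Delta_{Q_a}$.

In both cases, Lemma 3.1(a) gives

$$
\Delta_Q\le(1+2\theta)\Delta_Q'+2\theta(|b_Q|+h^n)\le(1+2\theta)\Delta_Q'+4M_Q/L.
$$

The numbers $M_Q$ increase toward the root, there are at most $L+1$ levels, and $\theta L\le1$. Hence $\Delta_Q',\Delta_Q\lesssim M_Q$, with one constant for all $Q$.

The two candidates at $Q$ therefore have defect $O(M_Q)$. The term for $Q$ in their value is $\lesssim\varepsilon^{-1}L\ell(Q)^{2-n}M_Q^2$. Add up the fees from Lemma 3.2, the bounds (6.2) and (6.3), and the losses from trimming. The value at the root is at most

$$
(1+\theta)^{L+1}\Big[(1+\varepsilon)(F(\lambda)+2\theta\Phi)+(1+C\varepsilon)w+|\mathcal T|\frac{\theta\Phi}N\Big]\le(1+C\varepsilon)\,\mathrm{OPT},
$$

because $|\mathcal T|\lesssim N$.

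All contributions are nonnegative, so the same bound holds at every earlier stage. It is less than $2\Phi$. Moreover, $|b_Q|+\Delta_Q'\lesssim\theta L$. Thus the hypotheses of Lemma 3.1(a) hold each time it is used.

**Conclusion.** At the root, $g_X=0$, $b_X=0$ and $\Delta_X\le C\theta L\le\tau$. Both outputs therefore exist and have value at most $(1+C\varepsilon)\mathrm{OPT}$. Proposition 5.1 finishes the proof. ∎

*Proof of Corollary 2.6.* It suffices to obtain the factor $1+C\varepsilon$. Recall from (4.1) that $h^2\lesssim\mathrm{OPT}$.

(1) Take $\tau=\varepsilon$ and $\lambda=u_+/u_+(X)$. Then $\lambda\le u_+$ coordinatewise, so $F(\lambda)\le F(u_+)$.

(2) Take $\tau=\varepsilon h^2$, and let $s_i$ minimize $f_i$. If $\sum_is_i\le1$, lower the coordinates with $u_+^i>s_i$ toward $s_i$ until the total is $1$. Otherwise, raise the coordinates with $u_-^i<s_i$ in the same way. By quasiconvexity the fee does not increase. The result is within $2\tau$ in $\ell^1$ of the normalized output, so its transport cost is larger by at most $C\tau\lesssim\varepsilon\,\mathrm{OPT}$.

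(3) For Lipschitz fees, take $\tau=\varepsilon h^2/M$ and normalize $u_+$. This changes the fee by at most $M\tau$. For fees that are infinite outside $M^{-1}\mathbb Z$, take $\tau=\varepsilon/M$. Then $u_+(X)\in M^{-1}\mathbb Z\cap[1,1+\tau]=\{1\}$. ∎

## 7. Hardness

The first reduction adapts the unit disk construction of [CCJ90]. The second uses finely subdivided curves as wires, as was done for the traveling salesman problem with squared distances in [BNSWW10]. We work with unnormalized lengths and masses. Rescaling them, together with the fees, multiplies the objective by a constant.

*Proof of Proposition 2.7.* (1) Maximum independent set is NP-hard for planar graphs of degree at most three [GJ77]. Such a graph can be drawn in a grid of polynomial size with internally disjoint lattice paths as edges [Val81]. Scale the drawing by $100$. Cut each grid segment into ten steps of length $10$, except that on one segment of each edge we use the eleven steps

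$$
10,10,8,8,8,8,9,9,10,10,10.
$$

Each edge receives an even number of new vertices, so the independence number changes by a known amount. The resulting graph $G$ is triangle-free. Adjacent vertices are at Euclidean distance at most $10$, and all other pairs are at distance more than $12$.

Place $G$ in a square $[0,M]^2$ with a margin of $6$, and let $\mu$ be Lebesgue measure. For a vertex $v$, put $\phi_v(x)=(36-|x-v|_2^2)_+$. Place a warehouse at $v$ whose fee is $0$ at load zero and $\int\phi_v-1$ at every positive load. Round this number to a rational within $1/(100|G|)$. Add warehouses with the linear fee $36s$ at the centers of a grid of mesh $1/(10M)$. Then $N\ge100M^2$.

Suppose we pay to open a set $S$ of vertices, and every point uses its cheapest option. Up to an error of $1/50$, the objective is

$$
36M^2-\int\max_{v\in S}\phi_v+\sum_{v\in S}\Big(\int\phi_v-1\Big)=36M^2-|S|+\sum_{vv'\in E(G[S])}\int\min(\phi_v,\phi_{v'}).
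$$

Each integral in the last sum exceeds $1$, as one sees from the disk of radius $1/2$ about the midpoint of $vv'$. Hence $\mathrm{OPT}$ is within $1/50$ of $36M^2-\alpha(G)$, where $\alpha(G)$ is the independence number.

A solution within a factor $1+1/N$ has additive error below $1/2$. Its open vertices therefore satisfy $|S|-|E(G[S])|=\alpha(G)$.

(2) Vertex cover in cubic graphs is NP-hard to approximate within some constant factor [AK00]. Draw a cubic graph with edge set $E$ in $\mathbb Z^3$, using internally disjoint lattice paths of polynomial length. For example, put vertex $v$ at $(4v,0,0)$, give its edges the columns above $(4v-1,0)$, $(4v,0)$ and $(4v+1,0)$, and join the two columns of edge number $e\ge1$ along the line $\{(t,1,e)\}$.

Mark an interior lattice point $z_e$ on each path, dividing it into two halves. On a half of length $l$, cut each unit segment into $3l$ equal steps. The squared lengths of the steps in each half then sum to $1/3$.

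Call the endpoints of the steps *nodes*. Let $d$ be the path metric on the nodes in which each step is weighted by its squared length. Two unit lattice segments coincide, meet at an angle of at least $90^\circ$, or are at distance at least $1$. Therefore

$$
\min(d(z,z'),1)\le|z-z'|_2^2\qquad\text{for all nodes }z,z'.\tag{7.1}
$$

Let $\mu_0$ have one unit of mass at every node and one extra unit at each $z_e$. Every node is a warehouse whose fee is zero for loads up to $1$. Larger loads cost $2/3$ at the original vertices and $+\infty$ elsewhere.

Given $\lambda$ of finite fee, let $S$ be the set of vertices with load above $1$, and let $k$ be the number of edges that $S$ leaves uncovered. Put $\varphi=\min(d(\cdot,S),1)$. By (7.1), $\varphi(z)-\varphi(z')\le|z-z'|_2^2$. Also, $\varphi$ vanishes on $S$, and the loads outside $S$ are at most $1$. So the transport cost is at least

$$
\int\varphi\,d(\mu_0-\nu_\lambda)\ge\sum_e\varphi(z_e)=\tfrac13|E|+\tfrac23k.
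$$

The objective is thus at least $\frac13|E|+\frac23(|S|+k)$, and $\lambda$ yields a vertex cover of size at most $|S|+k$.

Conversely, given a cover $S$, shift one unit along every step from each $z_e$ to an endpoint in $S$. This gives an objective of at most $\frac13|E|+\frac23|S|$. Every cover has at least $|E|/3$ vertices. Hence a ratio $1+\varepsilon$ for our problem gives a ratio $1+\frac52\varepsilon$ for vertex cover.

Finally, spread each atom of $\mu_0$ over a polynomially small cube, and mix in a polynomially small uniform density. This produces a piecewise constant $\mu$ with the stated bounds and $W(\mu,\mu_0)\le1/N$. For every $\lambda$, the square root of the objective changes by at most $1/N$, so a constant gap remains. ∎

## Appendix A. Bounds on the Grid and the Norms

**Lemma A.1.** *For every Borel function $\psi\ge0$ on $[0,1]$,*

$$
\mathbb E\sum_{t\in T_{j,k}}\psi(t)\le6\cdot2^k\int_0^1\psi.
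$$

*Proof.* Assume $k\ge1$. The points of $T_{j,k}$ in $(0,a_j]$ are $sa_j$, for $s\in2^{1-k}\mathbb Z\cap(0,1]$. The point $sa_j$ has density $3/s$ on $[s/3,2s/3]$. At a given $t>0$, only $s\in[3t/2,3t]$ contribute. There are at most $3t2^{k-1}$ such values, and each contributes at most $2/t$. The total density is therefore at most $3\cdot2^k$. The points in $[a_j,1)$ are treated symmetrically. ∎

**Lemma A.2.** *After a precomputation depending only on $n$ and $\varepsilon$, the forms $q_Q$ of Section 2.1 can be computed in time $C_\varepsilon$ each.*

*Proof.* Let $\Theta:Q\to[0,1]^n$ be the product map that is affine on each child and sends the children to the standard dyadic subcubes. By a change of variables, $\|\zeta\|_Q^2$ is comparable to $\ell(Q)^{2-n}\|\Theta_\#\zeta\|_X^2$.

The measure $\Theta_\#\zeta$ lies in a fixed finite-dimensional space, spanned by indicators of dyadic cubes and of dyadic boundary faces. Let $(\phi_k)_{k\in\mathbb N_0^n}$ be the orthonormal cosine basis of $L^2(X)$. On this space,

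$$
\|\zeta\|_X^2=\sum_k\frac{\big(\int\phi_k\,d\zeta\big)^2}{1+\pi^2|k|_2^2}.
$$

Each spanning measure satisfies $|\int\phi_k\,d\zeta|\lesssim\prod_{i\ne j}(1+k_i)^{-1}$ for some $j$. The terms with $|k|>M$ therefore contribute $O(1/M)$ to each entry of the Gram matrix. This matrix is positive definite and computable to any accuracy, so we can find a rational quadratic form $q$ within a factor $2$ of it. Set $q_Q(\zeta)=\ell(Q)^{2-n}q(\Theta_\#\zeta)$. ∎
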